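# Coordinate Descent for SLOPE without Proximal Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate descent solver for Sorted L-One Penalized Estimation (SLOPE) alternates cluster updates with full proximal gradient steps. Its convergence guarantee rests on the latter and comes without a rate. We show that the proximal steps can be removed. Splitting clusters is not enough for this, since exact cluster updates can fail under every splitting rule. We instead stop each update at the neighboring cluster and sweep through the clusters, first downward and then upward. A sweep has the same order of cost as one proximal gradient step. For unit-norm features and any penalty sequence, the method reaches accuracy $\varepsilon$ in $O(\|\beta^*\|_1^2/\varepsilon)$ sweeps plus a logarithmic term, independently of the dimension and of the spectral norm of the design. Under a compatibility condition the rate is linear and explicit. A monotone variant converges linearly on every problem and identifies the clusters of a nondegenerate solution. Finally, we construct problems with $p$ features on which the original solver needs $\Omega(p)$ iterations while ours needs $O(1)$ sweeps.

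## 1 INTRODUCTION

Given a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$, SLOPE (Bogdan et al., 2015; Zeng and Figueiredo, 2014) is the problem

$$
\min_{\beta\in\mathbb R^p}\;P(\beta)=\tfrac12\|y-X\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{j=1}^p\lambda_j|\beta_{(j)}|, \tag{1}
$$

where $|\beta_{(1)}|\ge\dots\ge|\beta_{(p)}|$, $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. The penalty is not separable, and it ties coefficients into clusters of equal magnitude.

Larsson et al. (2023) derived the SLOPE thresholding operator, which minimizes $P$ exactly over the common value of one cluster. Such updates never split a cluster. Their *hybrid* solver therefore takes a proximal gradient descent (PGD) step of length $1/\|X\|_2^2$ every $v$ iterations, and they prove that its objective values converge to the optimum. The proof uses nothing about the cluster updates except that they do not increase $P$, so any rate drawn from it scales with $\|X\|_2^2$. For unit-norm features this quantity lies between $p/n$ and $p$. They leave open the design of other ways to split clusters, and the current software still relies on PGD steps (Larsson et al., 2025).

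Splitting by the steepest subset is an established idea for related penalties. Höfling et al. (2010) added it to the fused lasso method of Friedman et al. (2007), with a convergence proof that treats a coordinate descent run to convergence as a single step. It also underlies the active-set method of Kumar and Bach (2017) and cut pursuit (Landrieu and Obozinski, 2017), which solve a reduced problem between splits.

For the lasso, Karimireddy et al. (2019) obtained dimension-free rates for greedy coordinate descent, using updates that are not allowed to cross zero. Xiao and Zhang (2013) obtained linear rates by continuation, assuming upper and lower sparse eigenvalue bounds and a penalty that dominates the noise. For constrained SLOPE, conditional gradient methods avoid the proximal operator at a sublinear rate (Zeng and Figueiredo, 2014). We know of no earlier convergence guarantee for SLOPE that uses only line searches within single clusters.

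We give such a guarantee, with the following results.

- Exact cluster updates can fail to solve (1), however the clusters are split and ordered (Proposition 2.1).
- A sweep of clipped updates either makes definite progress or certifies approximate optimality (Theorem 2.2). It runs in near-linear time (Proposition 2.3).
- Repeated sweeps solve (1) at dimension-free rates, with no proximal step and no step size (Theorems 2.4 and 2.5).
- The hybrid solver admits no dimension-free rate (Theorem 3.1).

All longer proofs are in the supplement.

**Notation.** Let $x_j$ be the $j$-th column of $X$, assumed nonzero, and let $w_j=\|x_j\|$. We write $w(S)=\sum_{j\in S}w_j$ and $\|d\|_w=\sum_jw_j|d_j|$, so that $\|Xd\|\le\|d\|_w$. For unit-norm features, $\|\cdot\|_w$ is the $\ell_1$ norm. The vector of correlations is $z(\beta)=X^T(y-X\beta)$, and $P^*$ is the optimal value. The *levels* of $\beta$ are the distinct values of $|\beta_j|$. Finally, $[p]=\{1,\dots,p\}$, $\bar S$ is the complement of $S$, $\triangle$ is the symmetric difference, and $\operatorname{sign}(0)=1$.

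## 2 CLUSTER DESCENT FOR SLOPE

A natural way to remove the PGD steps is to allow exact minimization over any part of a cluster. This does not work, because two coefficients that ought to merge may jump over each other forever.

**Proposition 2.1.** *Let $X^TX=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$, $X^Ty=(2,2)^T$ and $\lambda=(2,1)$. Start from any $\beta$ with $\beta_1,\beta_2>2$ and $\beta_1\ne\beta_2$. If each update minimizes $P$ exactly over coefficients from a single current cluster, then every iterate satisfies $P(\beta)-P^*>1/2$.*

*Proof.* On the positive quadrant, up to a constant,
$$P(\beta)=q(\beta_1-2,\beta_2-2)+\max(\beta_1,\beta_2),\qquad q(u)=\tfrac12(u_1^2+u_2^2-u_1u_2).$$
Both clusters are singletons. If $\beta_j>2$, the minimizer over the other coefficient is $2+(\beta_j-2)/2\in(2,\beta_j)$. The conditions on $\beta$ are thus preserved, and the displayed expression stays above $2$. At $(1,1)$ it equals $3/2$. ∎

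We therefore stop each update at the first cluster it meets. Such a step may be arbitrarily short, so progress has to come from the order in which the steps are taken.

### 2.1 Clipped Cluster Update

To allow continuation, we work with $Q=P+\nu\|\cdot\|_w$ for a *shift* $\nu\ge0$. Define $\Lambda(U)=\lambda_1+\dots+\lambda_{|U|}+\nu w(U)$. Then

$$
Q(\beta)=\tfrac12\|y-X\beta\|^2+\int_0^\infty\Lambda(\{j:|\beta_j|>\tau\})\,d\tau . \tag{2}
$$

This is the Lovász extension form of the penalty (Bach, 2013). Since $\lambda$ is non-increasing, $\Lambda$ is submodular: $\Lambda(U)+\Lambda(W)\ge\Lambda(U\cup W)+\Lambda(U\cap W)$.

Fix $c\ge0$, and let $\mathcal C=\{j:|\beta_j|=c\}$ and $U=\{j:|\beta_j|>c\}$. Put $s_j=\operatorname{sign}(\beta_j)$ if $c>0$. For $c=0$ the signs are chosen in Section 2.2.

A set $S\subseteq\mathcal C$ can move *up*, along $d=\sum_{j\in S}s_je_j$. If $c>0$, it can also move *down*, along $d=-\sum_{j\in S}s_je_j$. Let $h$ be the distance from $c$ to the next level in that direction, where zero always counts as a level and $h=\infty$ above the top level. By (2),

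$$
Q(\beta+\theta d)=Q(\beta)-\theta\,\pi(S)+\tfrac12\theta^2\|Xd\|^2\qquad(0\le\theta\le h), \tag{3}
$$

where, with $z=z(\beta)$,

$$
\pi(S)=\begin{cases}\sum_{j\in S}s_jz_j-\Lambda(U\cup S)+\Lambda(U)&\text{(up)},\\[2pt]
-\sum_{j\in S}s_jz_j+\Lambda(U\cup\mathcal C)-\Lambda\big(U\cup(\mathcal C\setminus S)\big)&\text{(down)}.\end{cases}
$$

When $\pi(S)>0$, the *clipped update* is

$$
\beta\leftarrow\beta+\theta d,\qquad\theta=\min\big\{\pi(S)/\|Xd\|^2,\;h\big\}. \tag{4}
$$

If $Xd=0$, we take $\theta=h$. This is finite, since $\pi(S)>0$ then forces a downward move. For $S=\mathcal C$ and $\nu=0$, update (4) is the SLOPE thresholding operator clipped at the neighboring level.

### 2.2 The Sweep

Fix a tolerance $\sigma>0$. Subsets are selected using numbers $\hat z_j$, where $\hat z_j$ is *any value that $z_j(\beta)$ has taken so far in the current sweep*. One may thus read the correlations of a cluster when visiting it, or read all of them once at the start. In the zero cluster we set $s_j=\operatorname{sign}(\hat z_j)$. Let $\hat\pi$ denote $\pi$ with $\hat z$ in place of $z$.

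> **Algorithm 1: one sweep with tolerance $\sigma$ and shift $\nu$**
>
> 1. Set $M\leftarrow0$.
> 2. List the positive levels of $\beta$ in decreasing order. Visit each in the downward direction.
> 3. List zero and the positive levels of the new $\beta$ in increasing order. Visit each in the upward direction.
>
> *To visit level $c$:* form $\mathcal C$ and $U$ from the current $\beta$. Let $S$ be the smallest maximizer of $\hat\pi(S)-2\sigma w(S)$ over $S\subseteq\mathcal C$. If $S\neq\emptyset$ and $\pi(S)\ge\sigma w(S)$, apply (4) and add $\theta w(S)$ to $M$.

The function being maximized is supermodular, so its smallest maximizer is well defined. It is a sum over $j\in S$ plus a function of $|S|$, so the maximizer is found by sorting.

Each list is fixed when its pass begins. A set that reaches the next level joins the cluster there and is reconsidered at the next visit, so coefficients can travel through many clusters in one pass.

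**Theorem 2.2 (Progress or Certificate).** *Suppose that a sweep takes $\beta$ to $\beta^+$ with total movement $M$. Then $\|\beta^+-\beta\|_w\le M$ and $Q(\beta)-Q(\beta^+)\ge\sigma M/2$. If $M<\sigma$, then*

$$
Q(\beta^+)\le Q(b)+3\sigma\|b-\beta^+\|_w\qquad\text{for all }b\in\mathbb R^p. \tag{5}
$$

A sweep thus either gains $\sigma^2/2$ or ends at a point satisfying (5). Neither alternative depends on the number of clusters, their sizes, or the gaps between them.

**Proposition 2.3.** *If $\hat z$ is read at the start of the sweep and the residual is maintained between sweeps, a sweep can be carried out in $O(\operatorname{nnz}(X)+p\log p)$ arithmetic operations, where $\operatorname{nnz}(X)$ is the number of nonzero entries of $X$.*

### 2.3 Tolerance Strategy

The solver halves the tolerance whenever a sweep returns a certificate, in the manner of $\varepsilon$-scaling for network flows (Bertsekas and Eckstein, 1988).

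> **Algorithm 2: cluster descent for SLOPE**
>
> **Input:** $\beta^0\in\mathbb R^p$, $\sigma_0>0$, $\alpha\ge0$.
>
> For stages $\ell=1,2,\dots$, set $\sigma_\ell=2^{-\ell}\sigma_0$. Starting from $\beta^{\ell-1}$, repeat Algorithm 1 with $\sigma=\sigma_\ell$ and $\nu=\alpha\sigma_\ell$ until a sweep has $M<\sigma_\ell$. Call the result $\beta^\ell$.

For $T\subseteq[p]$, let $\kappa_T$ be the smallest $\kappa\ge0$ such that

$$
\|d_T\|_w^2\le\kappa\|Xd\|^2\quad\text{whenever}\quad\|d_{\bar T}\|_w\le4\|d_T\|_w,
$$

with $\kappa_T=\infty$ if there is none. Note that $\kappa_\emptyset=0$. For unit-norm features, $\kappa_T=|T|/\phi_T^2$, where $\phi_T$ is the compatibility constant with cone parameter $4$ (van de Geer and Bühlmann, 2009).

Our main result follows. We assume $X^Ty\neq0$, since otherwise zero is a solution.

**Theorem 2.4.** *Run Algorithm 2 with $\alpha=6$, $\beta^0=0$ and $\sigma_0=\max_j|x_j^Ty|/w_j$. Let $\beta^*$ be any solution of (1), let $T$ be any set with $\kappa_T<\infty$, and put*
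$$\rho=\|\beta^*_{\bar T}\|_w,\qquad u_\ell=\max\{6\kappa_T\sigma_\ell,\;\rho\}.$$
*Then, for every $\ell\ge0$, we have $P(\beta^\ell)-P^*\le48\sigma_\ell u_\ell$, and stage $\ell+1$ takes at most $1+384u_\ell/\sigma_\ell$ sweeps. Consequently, after*

$$
O\left((1+\kappa_T)\log\Big(2+\frac{\kappa_T\sigma_0^2+\rho\sigma_0}{\varepsilon}\Big)+\frac{\rho^2}{\varepsilon}\right) \tag{6}
$$

*sweeps, the latest stage output and all later ones satisfy $P(\beta^\ell)-P^*\le\varepsilon$. The implied constant is absolute.*

The algorithm does not know $T$, so it attains the best of these bounds. Since $\sigma_0\le\|y\|$, the two extreme choices give the following for unit-norm features.

- With $T=\emptyset$, and no further assumption on $X$, $y$ or $\lambda$, the number of sweeps is
$$O\big(\|\beta^*\|_1^2/\varepsilon+\log(2+\|y\|\|\beta^*\|_1/\varepsilon)\big).$$
- With $T=\operatorname{supp}\beta^*$ nonempty and $\phi_T>0$, it is
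$$O\left(\frac{|T|}{\phi_T^2}\log\Big(2+\frac{|T|\,\|y\|^2}{\phi_T^2\,\varepsilon}\Big)\right).$$

The second bound holds from the first sweep down to any accuracy. It requires no statistical model, no lower bound on $\lambda$, and no upper bound on sparse eigenvalues.

Without the shift, the method is monotone and can be started anywhere. Let $\operatorname{dist}(\beta)$ be the $\|\cdot\|_w$-distance from $\beta$ to the solution set.

**Theorem 2.5.** *Run Algorithm 2 with $\alpha=0$, any $\beta^0$, and $\sigma_0=\max_j(|z_j(\beta^0)|+\lambda_1)/w_j$. Let $\mathcal L=\{\beta:P(\beta)\le P(\beta^0)\}$ and $R=\max_{\beta\in\mathcal L}\operatorname{dist}(\beta)$.*

1. *Every update decreases $P$, and $P(\beta)-P^*\le\varepsilon$ after at most $144R^2/\varepsilon+1+\log_2(1+3\sigma_0R/\varepsilon)$ sweeps.*
2. *There is $\mu>0$ with $P-P^*\ge\mu\operatorname{dist}^2$ on $\mathcal L$. For any such $\mu$, every stage takes at most $1+72/\mu$ sweeps, the iterates converge to a solution $\beta^\infty$, and*
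$$P(\beta^\ell)-P^*\le9\sigma_\ell^2/\mu,\qquad\|\beta^\ell-\beta^\infty\|_w\le72\sigma_\ell/\mu .$$
3. *If $z(\beta^\infty)$ lies in the relative interior of $\partial J(\beta^\infty)$, then $\partial J(\beta)=\partial J(\beta^\infty)$ for all iterates after finitely many sweeps.*

Parts 1 and 2 extend the form of the lasso rates of Karimireddy et al. (2019) to every sequence $\lambda$. When $\lambda_1>\dots>\lambda_p>0$, equality of subdifferentials in part 3 means that the signs, the clusters and the order of the clusters all agree (Schneider and Tardivel, 2022).

*Remark 2.6.* The order $1/\varepsilon$ in part 1 is exact. Take $P(\beta)=\frac12(\beta_1-\beta_2-2)^2+\varepsilon\|\beta\|_1$ with $\varepsilon\le1/4$ and $\beta^0=(3,1)$, so that $R\le8$. While $\beta_2\ge1/2$, each update preserves $|\beta_1-\beta_2-2|\le\varepsilon$ and lowers one coefficient by at most $2\varepsilon$. For the first $\lfloor1/(4\varepsilon)\rfloor$ updates we therefore have $P\ge3.5\varepsilon$, whereas $P(2,0)=2\varepsilon$. A sweep contains at most four updates.

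**Alternative Datafits.** Appendix B extends the sublinear bounds to smooth losses such as the logistic loss.

## 3 COMPARISON WITH THE HYBRID SOLVER

One might hope that a sharper analysis would give similar bounds for the hybrid solver, Algorithm 1 of Larsson et al. (2023). That solver takes a PGD step at iterations $0,v,2v,\dots$. Each remaining iteration is an epoch of exact cluster updates, in decreasing order of magnitude. The next result shows that the failure in Proposition 2.1 can persist through the PGD steps.

**Theorem 3.1.** *For every $p\ge51$ there is an instance of (1) with $n=4$ and $\lambda=(3,2,1,\dots,1)$ such that:*

1. *$1\le w_j\le2$ for all $j$, $\|X^Ty\|_\infty\le6$, and $\|\beta\|_1\le39$ whenever $P(\beta)\le P(0)$;*
2. *for every $v\ge2$, the hybrid solver started at zero has $P(\beta)-P^*>1$ after each of its first $\lfloor(p-3)/24\rfloor$ iterations.*

By the first property, $\|\beta^*\|_w$, $R$ and $\sigma_0$ are bounded by absolute constants. Both versions of Algorithm 2, started at zero, therefore reach $P-P^*\le1$ in $O(1)$ sweeps, or $O(p\log p)$ operations. For any fixed $v\ge2$, the hybrid solver needs $\Omega(p)$ full PGD steps.

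## 4 DISCUSSION

Cluster updates alone suffice to solve SLOPE, provided that they stop at neighboring clusters and are taken in a suitable order. The resulting guarantee replaces convergence without a rate by bounds that do not involve $p$ or $\|X\|_2$, and such bounds are false for the hybrid solver.

The comparison has limits. Our bounds use $\ell_1$ geometry and are most useful for sparse or nearly sparse solutions. For dense solutions, Euclidean bounds for PGD can be smaller. The rates are also unaccelerated, and accelerated proximal methods have a better dependence on $\varepsilon$ in the sublinear regime (Beck and Teboulle, 2009). Theorem 3.1 concerns the fixed step size of Larsson et al. (2023) and does not cover backtracking. We have not optimized the constants or run benchmarks.

The proof of Theorem 2.5(1) is unaffected if arbitrary steps that do not increase $P$ are inserted between sweeps. Sweeps can therefore be added to an existing monotone solver to give it a dimension-free guarantee. Combining them with screening rules is a natural next step.

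# Supplement

## A PROOFS

We use the following identity twice. Let $\beta^*$ be a solution and $z^*=z(\beta^*)$. Then $z^*\in\partial J(\beta^*)$, so $J(b)\ge\langle z^*,b\rangle$ for all $b$, with equality at $\beta^*$. Expanding the square gives

$$
P(b)-P^*=\tfrac12\|X(b-\beta^*)\|^2+\big(J(b)-\langle z^*,b\rangle\big), \tag{7}
$$

and both terms are nonnegative.

### A.1 Proof of Theorem 2.2

An update moves $\beta$ by $\theta w(S)$ in $\|\cdot\|_w$. Since $\theta\|Xd\|^2\le\pi(S)$, equation (3) shows that it lowers $Q$ by at least $\theta\pi(S)/2\ge\sigma\theta w(S)/2$. Summing proves the first two claims. From now on, assume $M<\sigma$.

**Step 1: every selected set reaches the next level.** Any two iterates $b,b'$ of the sweep satisfy

$$
|z_j(b)-z_j(b')|\le w_j\|X(b-b')\|\le w_jM\le\sigma w_j. \tag{8}
$$

A selected set $S\ne\emptyset$ has $\hat\pi(S)\ge2\sigma w(S)$, by comparison with $\emptyset$. Hence $\pi(S)\ge\sigma w(S)$, and the update is performed.

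If its length were $\pi(S)/\|Xd\|^2$, it would add at least $\sigma w(S)^2/\|Xd\|^2\ge\sigma$ to $M$, which is impossible. So every update has $\theta=h<\infty$, and no new positive level is created.

**Step 2: what one visit certifies.** Let $z^+=z(\beta^+)$. Set $g_j=\operatorname{sign}(\beta_j^+)z_j^+$ if $\beta_j^+\ne0$, and $g_j=|z_j^+|$ otherwise. Define the submodular function

$$
F(W)=\Lambda(W)-\sum_{j\in W}g_j .
$$

Consider a visit with sets $\mathcal C$, $U$ and $S$, where $S$ may be empty. Put $N=U\cup S$ for an upward visit and $N=U\cup(\mathcal C\setminus S)$ for a downward visit. We claim that

$$
F(W)\ge F(N)-3\sigma w(W\triangle N) \tag{9}
$$

for all $U\subseteq W\subseteq U\cup\mathcal C$ in an upward visit, and for all $U\subseteq W\subseteq N$ in a downward visit.

For such $W$, let $\hat F(W)=\Lambda(W)-\sum_{j\in W\cap\mathcal C}s_j\hat z_j$, with the signs and readings of this visit. Since $S$ maximizes $\hat\pi-2\sigma w$,
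$$\hat F(W)\ge\hat F(N)-2\sigma w(W\triangle N).$$
It remains to check that $|s_j\hat z_j-g_j|\le\sigma w_j$ for $j\in W\triangle N$.

- In a downward visit, such a $j$ is left at a positive level and keeps its sign until the sweep ends. So (8) applies.
- In an upward visit, $j$ either ends nonzero with sign $s_j$, and (8) applies, or stays at zero. In the latter case $s_j\hat z_j=|\hat z_j|$ and $g_j=|z_j^+|$, and (8) applies again.

This proves (9).

**Step 3: combining certificates.** Call a set $N$ *down-stable* if (9) holds for all $W\subseteq N$, and *up-stable* if it holds for all $W\supseteq N$. Trivially, $\emptyset$ is down-stable and $[p]$ is up-stable. We have three rules.

(a) If $V\subseteq N$ is down-stable and (9) holds for $V\subseteq W\subseteq N$, then $N$ is down-stable.

(b) If $V\supseteq N$ is up-stable and (9) holds for $N\subseteq W\subseteq V$, then $N$ is up-stable.

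(c) If $N$ is both down-stable and up-stable, then (9) holds for every $W\subseteq[p]$.

All three follow from $F(W)\ge F(W\cup V)+F(W\cap V)-F(V)$. For (a), with $W\subseteq N$, the right side is at least
$$F(N)-3\sigma w\big(N\setminus(W\cup V)\big)-3\sigma w(V\setminus W)=F(N)-3\sigma w(N\setminus W).$$
For (b), with $W\supseteq N$, it is at least
$$F(N)-3\sigma w\big((W\cap V)\setminus N\big)-3\sigma w(W\setminus V)=F(N)-3\sigma w(W\setminus N).$$
For (c), take $V=N$. In each case the errors are charged to disjoint sets, so the constant does not grow.

**Step 4: the downward pass.** Let $\beta'$ be the iterate between the two passes. At the first downward visit, $U=\emptyset$. At each later one, Step 1 shows that $U$ is the set $N$ of the preceding visit. By (9), rule (a) with $V=U$, and induction, the set $N$ of every downward visit is down-stable.

For the visit to level $c$, this set is $\{j:|\beta'_j|\ge c\}$, because later visits only lower coefficients that are already below $c$. Hence $\{j:|\beta'_j|>\tau\}$ is down-stable for every $\tau\ge0$.

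**Step 5: the upward pass.** At the visit to level zero, $U\cup\mathcal C=[p]$. At each later visit, Step 1 shows that $U\cup\mathcal C$ is the set $N$ of the preceding visit. By (9), rule (b) with $V=U\cup\mathcal C$, and induction, the set $N$ of every upward visit is up-stable.

At the visit to level $c$, no earlier upward update has gone above $c$. So $U=\{j:|\beta'_j|>c\}$, which is down-stable by Step 4. By (9) and rule (a) with $V=U$, the set $N$ is down-stable too.

Moreover, $N=\{j:|\beta_j^+|>c\}$, because later visits only raise coefficients that are already above $c$. Every level of $\beta^+$ is a visited level. Rule (c) therefore shows that (9) holds for every $W$ and every set
$$N_\tau=\{j:|\beta^+_j|>\tau\},\qquad\tau\ge0.$$

**Step 6: integration.** Let $b$ be close enough to $\beta^+$ to have the same signs on the support of $\beta^+$. Then $\langle z^+,b-\beta^+\rangle\le\sum_jg_j(|b_j|-|\beta_j^+|)$. With $W_\tau=\{j:|b_j|>\tau\}$, convexity of the loss and (2) give

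$$
Q(b)-Q(\beta^+)\ge\int_0^\infty\big(F(W_\tau)-F(N_\tau)\big)d\tau\ge-3\sigma\int_0^\infty w(W_\tau\triangle N_\tau)\,d\tau\ge-3\sigma\|b-\beta^+\|_w .
$$

Thus $\beta^+$ is a local minimizer of the convex function $Q+3\sigma\|\cdot-\beta^+\|_w$. It is then a global minimizer, which is (5). ∎

### A.2 Proof of Theorem 2.4

Every stage terminates, since $Q\ge0$ and each sweep of stage $\ell$ other than the last gains at least $\sigma_\ell^2/2$.

Fix $\ell\ge0$, and write $\sigma=\sigma_\ell$, $u=u_\ell$ and $\kappa=\kappa_T$. The point $\beta^\ell$ satisfies (5) with $\nu=6\sigma$. For $\ell\ge1$ this is Theorem 2.2. For $\ell=0$ it follows from $Q(b)-Q(0)\ge-\langle X^Ty,b\rangle\ge-\sigma_0\|b\|_w$.

We apply the cone argument from the statistical theory of the lasso (van de Geer and Bühlmann, 2009), with the tolerance in the role of the noise. For $b\in\mathbb R^p$, set

$$
E=P(b)-P^*,\quad D=\|b\|_w-\|\beta^*\|_w,\quad A=\|(b-\beta^*)_T\|_w,\quad B=\|(b-\beta^*)_{\bar T}\|_w .
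$$

The triangle inequality gives

$$
D\ge B-A-2\rho. \tag{10}
$$

Suppose that $b$ satisfies

$$
E+3\sigma D\le6\sigma(A+\rho). \tag{11}
$$

By (10), $E+3\sigma B\le9\sigma A+12\sigma\rho$. If $A>4\rho$, the right side is at most $12\sigma A$. Then $B\le4A$, and (7) gives
$$A^2\le\kappa\|X(b-\beta^*)\|^2\le2\kappa E\le24\kappa\sigma A.$$
In all cases, therefore, $A\le4u$. Since $\rho\le u$, we conclude from (10) and (11) that

$$
E\le48\sigma u,\qquad-18\sigma u\le E+3\sigma D\le30\sigma u . \tag{12}
$$

For $b=\beta^\ell$, inequality (5) tested at $\beta^*$ and (10) give
$$E+6\sigma D\le3\sigma(A+B)\le3\sigma(D+2A+2\rho).$$
This is (11), so $P(\beta^\ell)-P^*\le48\sigma u$.

Stage $\ell+1$ works on $\tilde Q=P+3\sigma\|\cdot\|_w$, and $\tilde Q(b)-\tilde Q(\beta^*)=E+3\sigma D$. A minimizer of $\tilde Q$ makes this quantity nonpositive, so it satisfies (11) as well. Applying (12) to both points yields
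$$\tilde Q(\beta^\ell)-\min\tilde Q\le48\sigma u.$$
Each sweep of the stage except the last gains at least $\sigma^2/8$. The stage thus has at most $1+384u/\sigma$ sweeps.

Finally, let $\bar\sigma=\min\{\sqrt{\varepsilon/(288\kappa)},\ \varepsilon/(48\rho)\}$, reading division by zero as $\infty$. Let $L$ be the first index with $\sigma_L\le\bar\sigma$. Then $P(\beta^\ell)-P^*\le\varepsilon$ for all $\ell\ge L$. The first $L$ stages take at most

$$
\sum_{\ell<L}\Big(1+2304\kappa+\frac{384\rho}{\sigma_\ell}\Big)\le L(1+2304\kappa)+\frac{768\rho}{\bar\sigma}
$$

sweeps. Here $L\le1+\log_2(1+\sigma_0/\bar\sigma)$, and $2\rho/\bar\sigma\le96\rho^2/\varepsilon+3\kappa$ by the arithmetic–geometric mean inequality. This proves (6). ∎

### A.3 Proof of Theorem 2.5

Now $Q=P$, so every update decreases $P$. Every subgradient of $P$ at $\beta^0$ has $j$-th entry at most $\sigma_0w_j$ in absolute value. Hence (5) holds at $\beta^\ell$ with $\sigma=\sigma_\ell$ for all $\ell\ge0$, and

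$$
E_\ell:=P(\beta^\ell)-P^*\le3\sigma_\ell\operatorname{dist}(\beta^\ell). \tag{13}
$$

By Theorem 2.2, stage $\ell+1$ has at most $1+8E_\ell/\sigma_\ell^2$ sweeps and total movement at most $4E_\ell/\sigma_\ell$.

**Part 1.** By (13), $E_\ell\le3\sigma_\ell R$. Let $L$ be the first index with $3\sigma_LR\le\varepsilon$, so that $L\le1+\log_2(1+3\sigma_0R/\varepsilon)$. The first $L$ stages take at most
$$L+\sum_{\ell<L}24R/\sigma_\ell\le L+144R^2/\varepsilon$$
sweeps.

**Part 2.** By (7), the solution set is $\{b:X(b-\beta^*)=0,\ J(b)\le\langle z^*,b\rangle\}$. This is a finite linear system, because $J$ is a maximum of finitely many linear functions.

Hoffman's (1952) theorem states that the distance to the solution set of a feasible finite linear system is at most a constant times the largest constraint violation. Thus $\operatorname{dist}(b)\le C(\sqrt{2E}+E)$ for some constant $C$, where $E=P(b)-P^*$. Since $E$ is bounded on $\mathcal L$, a suitable $\mu>0$ exists.

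With (13), this gives $\operatorname{dist}(\beta^\ell)\le3\sigma_\ell/\mu$ and $E_\ell\le9\sigma_\ell^2/\mu$. Stage $\ell+1$ therefore has at most $1+72/\mu$ sweeps and movement at most $36\sigma_\ell/\mu$. The total movement after stage $\ell$ is at most $72\sigma_\ell/\mu$. So the whole sequence of iterates, including those inside sweeps, converges to a solution at the stated rate.

**Part 3.** Let $K=\partial J(\beta^\infty)$ and $z^\infty=z(\beta^\infty)$. Since $J$ is the support function of a polytope, for $b$ near $\beta^\infty$ the set $\partial J(b)$ is the face of $K$ that maximizes $\langle\cdot,b\rangle$.

We first treat the stage outputs, by the standard argument of Hare and Lewis (2004). By (5) and the subdifferential sum rule, there is $\xi^\ell\in\partial J(\beta^\ell)$ with $|\xi^\ell_j-z_j(\beta^\ell)|\le3\sigma_\ell w_j$ for all $j$. So $\xi^\ell\to z^\infty$. For large $\ell$, the face $\partial J(\beta^\ell)$ thus contains a relative interior point of $K$, and hence equals $K$.

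It remains to show that late updates preserve this equality. If $d\in\{-1,0,1\}^p$ and $\langle\cdot,d\rangle$ is not constant on $K$, then $\max_{\xi\in K}\langle\xi,d\rangle>\langle z^\infty,d\rangle$. There are finitely many such $d$, so these inequalities also hold with $z(\beta)$ in place of $z^\infty$ for all late iterates $\beta$.

An update from a late iterate with $\partial J(\beta)=K$ has
$$0<\pi(S)=\langle z(\beta),d\rangle-\max_{\xi\in K}\langle\xi,d\rangle.$$
So $\langle\cdot,d\rangle$ is constant on $K$. Then $\langle\cdot,\beta+\theta d\rangle$ is constant on $K$ too, and $\partial J(\beta+\theta d)=K$. ∎

### A.4 Proof of Theorem 3.1

Let $\eta=1/(p-3)$, $\gamma=8\eta\le1/6$ and $\delta=\sqrt{\gamma/20}$. Take

$$
X=\begin{pmatrix}1/2&1&-1&0&\cdots&0\\1&0&0&0&\cdots&0\\0&\delta&\delta&0&\cdots&0\\0&0&0&1&\cdots&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\5\\(2+\gamma)/\delta\\0\end{pmatrix}.
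$$

Then $\|X\|_2^2=p-3=1/\eta$ and $X^Ty=(5.5,\,3+\gamma,\,1+\gamma,\,0,\dots,0)^T$.

**Part 1.** The bounds on $w_j$ and $X^Ty$ are immediate. By rearrangement, $J(\beta)\ge\frac52(|\beta_2|+|\beta_3|)+\sum_{j\ne2,3}|\beta_j|$. Bounding the loss row by row gives

$$
P(\beta)-P(0)\ge-\tfrac12-\tfrac{25}2-(2+\gamma)(|\beta_2|+|\beta_3|)+J(\beta)\ge-13+\tfrac13\|\beta\|_1 .
$$

**Part 2.** The coefficients $\beta_4,\dots,\beta_p$ stay at zero under both kinds of update, since their columns are orthogonal to $y$ and to the first three columns. Write $\beta=(c,a,b,0,\dots,0)$ and $u=c-2$. On the region $0\le a,b\le c$,

$$
P=\text{const}+\Phi-\min(a,b),\qquad\Phi=\tfrac12\big(a-b+\tfrac u2\big)^2+\tfrac12u^2+\tfrac12\delta^2(a+b)^2-\gamma(a+b). \tag{14}
$$

We show by induction that after $k$ iterations, for $1\le k\le1/(3\gamma)=(p-3)/24$,

$$
0<a,b\le3\gamma k,\qquad c>\max(a,b),\qquad0<|a-b|\le2\gamma. \tag{15}
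$$

The first iteration is a PGD step from zero. It gives $(c,a,b)=\eta(2.5,\,1+\gamma,\,\gamma)$, which satisfies (15).

*A coordinate descent epoch.* The objective is strictly convex in each coordinate, so it suffices to exhibit a stationary point for each update. The epoch first updates $c$, which gives $u=-\frac25(a-b)$. Hence $|u|\le0.8\gamma$ and $c>1$.

It then updates the larger of $a$ and $b$, and then the smaller. The stationarity equations for $a$ on $\{a>b\}$ and for $b$ on $\{b>a\}$ are, respectively,

$$
(1+\delta^2)(a-b)=\gamma-\tfrac u2-2\delta^2b,\qquad(1+\delta^2)(b-a)=\gamma+\tfrac u2-2\delta^2a .
$$

As long as the fixed coefficient lies in $[0,1]$, the right sides lie in $[0.5\gamma,1.4\gamma]$. Each update therefore places its coefficient *above* the other one, at a distance in $[\gamma/3,1.4\gamma]$. The two updates raise $\max(a,b)$ by at most $2.8\gamma$, so it stays at most $3\gamma k\le1<c$.

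Thus (15) holds after the epoch. In addition, $|u|\le0.8\gamma$ and $|a-b|\in[\gamma/3,1.4\gamma]$.

*A later PGD step.* Since $v\ge2$, this step directly follows an epoch. The bounds just obtained give $|\partial_a\Phi|,|\partial_b\Phi|\le3\gamma\le1/2$. Consider the candidate obtained by subtracting $\eta\nabla\Phi$ from $(c,a,b)$ and adding $\eta$ to the smaller of $a$ and $b$. It has the following properties.

- The smaller coefficient increases, and the larger one increases by at most $\eta/2$.
- Their gap shrinks by an amount in $[0,2\eta]$. Since $2\eta<\gamma/3$, their order is preserved.
- The new $u$ is a convex combination of $u$ and $-\frac25(a-b)$, with weight $5\eta/4$ on the latter. So $c>1$ still holds.

The candidate therefore satisfies (15). It equals $\beta+\eta z(\beta)-\eta\xi$, where $\xi$ is $(3,2,1,0,\dots,0)$ or $(3,1,2,0,\dots,0)$ according to the order of $a$ and $b$. Because the order is preserved, $\xi$ is a subgradient of $J$ at the candidate. The candidate is thus the PGD iterate, and the induction is complete.

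By (15), all these iterates have $a,b\le1$, so $\Phi-\min(a,b)\ge-1-2\gamma$. At $(c,a,b)=(2,2,2)$, the same expression equals $-2-3.6\gamma$. By (14), $P(\beta)-P^*\ge1+1.6\gamma>1$. ∎

## B EXTENSIONS TO OTHER DATAFITS

Replace the squared loss by $f(X\beta)$, where $f$ is convex and bounded below and has a Lipschitz gradient. After rescaling the objective, the Lipschitz constant is $1$. Let $z(\beta)=-X^T\nabla f(X\beta)$.

Run each sweep on the least squares problem with working response $X\bar\beta-\nabla f(X\bar\beta)$, where $\bar\beta$ is the point at which the sweep starts, and use $\hat z=z(\bar\beta)$.

Up to a constant, this least squares objective majorizes the true one, with equality at $\bar\beta$. The decrease in Theorem 2.2 therefore holds for the true objective. If $M<\sigma$, Step 1 of Appendix A.1 applies to the working problem, and the true correlations satisfy $|z_j(\beta^+)-\hat z_j|\le\sigma w_j$. Steps 2–6 use only these facts and convexity, so (5) holds as well.

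The proofs of Theorem 2.5(1) and of Theorem 2.4 with $T=\emptyset$ do not use (7). Both results thus carry over, the latter with $\sigma_0=\max_j|z_j(0)|/w_j$.

## C IMPLEMENTATION DETAILS

Here we prove Proposition 2.3. Computing $\hat z$ and the lists of clusters costs $O(\operatorname{nnz}(X)+p\log p)$. What remains is to avoid paying for a travelling coefficient at every level that it passes.

### C.1 Selecting the Subsets

Consider the upward pass. Let $\mathcal C_0,\dots,\mathcal C_m$ be the nonempty clusters at its start, in increasing order of magnitude, and let $U_k=\mathcal C_{k+1}\cup\dots\cup\mathcal C_m$. Define

$$
H(W)=\lambda_1+\dots+\lambda_{|W|}-\sum_{j\in W}\zeta_j,\qquad\zeta_j=s_j\hat z_j-(\nu+2\sigma)w_j .
$$

This function is submodular and stays fixed during the pass.

Divide the visits into *runs*. A run continues as long as each visit moves a nonempty set all the way to the next level. In a run starting at index $i$, put $N_{i-1}=U_{i-1}$. If visit $k$ selects $S_k$, then $N_k=U_k\cup S_k$ is the smallest minimizer of $H$ over $U_k\subseteq W\subseteq N_{k-1}$.

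Let $N_k^*$ be the smallest minimizer over the larger range $U_k\subseteq W\subseteq U_{i-1}$. These sets are nested, by the argument of Topkis (1978). Indeed,

$$
H(N_k^*\cap N_{k-1}^*)\le H(N_k^*)+H(N_{k-1}^*)-H(N_k^*\cup N_{k-1}^*)\le H(N_k^*),
$$

so $N_k^*\subseteq N_{k-1}^*$. By induction, $N_k=N_k^*$ throughout the run.

To compute $N_i^*,\dots,N_K^*$, sort the $t=|\mathcal C_i|+\dots+|\mathcal C_K|$ undecided coefficients by decreasing $\zeta_j$. For the middle index $k$, the set $N_k^*$ consists of the coefficients already known to belong to it, including $U_k$, and the shortest optimal prefix of the other undecided ones. One scan finds this prefix.

By nestedness, members of $N_k^*$ belong to all earlier sets, and nonmembers belong to no later set. We therefore recurse on the earlier indices with the undecided nonmembers, and on the later indices with the undecided members. The decided members enter the minimization only through their number. Each coefficient goes to one branch, so the cost is $O(t\log(2t))$. The computation records the first index at which each coefficient leaves the sets $N_k^*$.

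The end of a run is not known in advance. We take the largest $K$ for which $t$ is at most $1,2,4,\dots$, and double the budget only when the run needs a further cluster. The final budget is at most twice the total size of the clusters in the run. Since the runs partition the clusters, the pass costs $O(p\log p)$.

For the downward pass, apply the same argument to the complements of the sets $U\cup(\mathcal C\setminus S)$. These are again smallest minimizers of a concave function of the cardinality plus a fixed sum over the elements.

### C.2 Performing the Updates

When a set $S$ is travelling at level $c$, store the residual as $q-c\tilde x$, where $\tilde x=\sum_{j\in S}s_jx_j$. Also store $\|\tilde x\|^2$, $\langle\tilde x,q\rangle$, $w(S)$ and $|S|$. Together with the cumulative sums of $\lambda$, these give $\pi(S)$ and $\theta$ in constant time. Moving $S$ changes only the scalar $c$.

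When coefficient $j$ joins $S$, add $s_jx_j$ to $\tilde x$ and $cs_jx_j$ to $q$. When it leaves, subtract the same expressions at the current level and record $\beta_j=s_jc$. Either operation, including the update of the stored scalars, costs $O(\operatorname{nnz}(x_j))$.

A coefficient that leaves is not visited again in that pass, so each coefficient joins and leaves at most once per pass. The updates thus cost $O(\operatorname{nnz}(X)+p)$ in total. ∎
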